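# What Adaptivity Buys: Replacing Policies by Designs over Mixed-Integer Admissible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data collection prioritization (DCP) chooses questions that minimize the worst-case widths of quantities over a set of admissible worlds. The questions can be fixed in advance or chosen after hearing earlier answers. We determine what the second option is worth when the worlds are the mixed-integer points of a convex set with $k$ integer variables, the quantities are affine, and the questions are real-valued affine functions from a finite menu at unit cost. For one quantity, every adaptive policy with $B$ questions can be replaced by a static design with at most $4^k(2^B-1)$ questions and no larger width. The bound does not depend on the dimension, the constraints, the menu, or the ranges of the integer variables. It is sharp, including its leading constant: some polytopes with $k$ binary variables need $4^k(2^B-8)$ questions. For several quantities aggregated by a monotone norm, such a bound exists for every $B$ exactly when the norm is polyhedral on the nonnegative orthant. For one quantity and equal budgets, the worst ratio of static to adaptive width is exactly $2^{B-1}$ over compact convex sets. It is infinite with one binary variable once $B\ge2$.

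## 1 Introduction

A water utility is losing water. It knows its pipes, and it knows that flow is conserved at every junction. It does not know the flows, or how many pumps are running at a few unmonitored stations. What it knows confines the total leakage to an interval, and each meter reading can shorten that interval.

The utility can get readings in two ways. It can send out a crew with a portable meter, who look at each reading before deciding where to take the next. Or it can install fixed meters and read them all at once. The crew has an advantage, and the utility would like to put a number on it: *how many fixed meters does it take to guarantee an interval as short as the one the crew guarantees with $B$ readings?*

One might expect the answer to grow with the network. A reading is a real number, so a single reading could send the crew to any of a million pipes. We show that in a linear model it does not grow. The number of fixed meters is bounded in terms of $B$ and the number of integer unknowns alone, and we find the best bound.

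### 1.1 Designs and policies

The utility faces an instance of data collection prioritization, introduced by Khalfin [1]. The evidence is the feasible set of a mathematical program, whose points are the admissible worlds. The *width* of a quantity is the difference between its largest and smallest values over the worlds that agree with the answers received. A *design* fixes its questions in advance, a *policy* chooses them as the answers arrive, and both are judged by the width left by the worst answers.

The paper [1] defines both problems and calls the ratio of their optima the *adaptivity gap*. It gives an exact algorithm for the static problem. How much is lost by solving only that problem depends on the gap, which is our subject.

### 1.2 When adaptivity helps

Information-based complexity has compared designs with policies for fifty years. For a linear quantity and linear questions on a convex, centrally symmetric set, adaptivity does not help [2, 3, 4]. Novak showed that it can help once symmetry is dropped [5, 6]. For linear operators on convex sets, the best general result is due to Krieg, Novak and Ullrich [7, 8]: $2B-1$ static measurements come within a factor $27B$ of the error of $B$ adaptive ones, provided that every continuous linear functional may be measured.

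These comparisons do not cover DCP. Its admissible sets are rarely symmetric and often not convex. Its menu is also restricted, since otherwise one would ask for the quantity itself.

### 1.3 From answers to intervals

Suppose first that the admissible set is convex. Call a pair of worlds *bad* if their values differ by more than the width that a given policy guarantees. The bad pairs that a design fails to tell apart form a convex set. So the first answers at which a given follow-up design fails form an interval. For every first answer some follow-up design succeeds, and hence these intervals have no common point. Then two of them already have no common point. Asking both follow-up designs makes the first answer unnecessary for steering, and each further question only doubles the count.

Integer variables destroy convexity, and they can cut the admissible set into infinitely many slices. We apply the interval argument to each pair of slices separately. Doignon's theorem then selects $4^k$ of the resulting designs that together serve all pairs.

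The factor is $4^k$, although $k$ binary variables give only $2^k$ slices, because a width is witnessed by two worlds. Our lower bound shows that the extra factor is real. Three questions suffice to identify the one pair of slices that is still confused, and each pair can hide a search problem of its own.

### 1.4 Contributions

Three bodies of work are closest to ours. The first is the comparison of adaptive and nonadaptive information described above. For integer worlds, a recent preprint [9] compares static and adaptive widths under two measurements and describes both by tables of pairs of worlds. The second is $K$-adaptability in robust optimization, where $d+1$ recourse decisions suffice against a convex $d$-dimensional uncertainty in the objective [10, 11]. One step of our induction is an argument of that kind, applied to the answers of one round. The third is the use of Doignon's theorem [14, 15, 16] to obtain small certificates in mixed-integer optimization [17].

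We know of no earlier dimension-free bound under which a design from a restricted menu loses nothing in width, whether over general convex sets or over mixed-integer ones. For affine quantities, a finite menu of real-valued affine questions, and $k$ integer variables, we make three contributions.

(i) For one quantity, $4^k(2^B-1)$ static questions match $B$ adaptive ones, and $4^k(2^B-8)$ can be necessary. For $k=0$ the exact number is $2^B-1$. If the policy asks rounds of $B_1,\dots,B_r$ questions, the upper bound becomes $4^k(\prod_i(B_i+1)-1)$. For $r\ge2$ this is asymptotically sharp as the rounds grow (Theorems 3 and 6).

(ii) For $m$ quantities and any monotone norm, the factor $4^k$ is replaced by an explicit number $\Gamma_k$, which is finite exactly when the norm is polyhedral on the nonnegative orthant. For $B>5m$ the resulting bound is sharp up to a factor depending only on $m$ (Theorem 8).

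(iii) For one quantity on compact convex sets, the adaptivity gap of [1] has supremum exactly $2^{B-1}$. We also determine, within a factor of four, how the gap falls as the design gets more questions (Theorem 9). With one binary variable there is no such trade-off: $2^B-1$ questions can be needed to come within any finite factor (Corollary 7).

Section 6 discusses what the results leave out.

## 2 The problem class

We work under the vacuous credal set of [1], so lower and upper previsions are infima and suprema over the admissible worlds.

### 2.1 Worlds and questions

Let $K\subseteq\mathbb R^k\times\mathbb R^n$ be convex. It need not be closed, bounded, or polyhedral. The *admissible set* is
$$\Omega=K\cap(\mathbb Z^k\times\mathbb R^n),$$
which we assume to be nonempty. Every mixed-integer linear feasible set has this form, with its auxiliary variables counted as coordinates.

The *menu* $\mathcal A$ is finite. Each question $a\in\mathcal A$ costs one unit and has an affine answer map $h_a:\mathbb R^{k+n}\to\mathbb R$. Readings with bounded error are included: as in [1], the reading is one more continuous coordinate, tied to the true value by two inequalities.

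### 2.2 Metrics and objectives

Let $f_1,\dots,f_m$ be affine quantities, with any weights absorbed into them. For nonempty $X\subseteq\Omega$ put
$$u_i(X)=\sup_X f_i-\inf_X f_i,\qquad \Phi(X)=\|u(X)\|.$$
The norm is *monotone*: $0\le u\le u'$ implies $\|u\|\le\|u'\|$. We set $\Phi(X)=\infty$ if some $u_i(X)$ is infinite. For one quantity, $\Phi$ is the width.

Let $\Theta$ be the set of gradients of the norm at those points of the open positive orthant where it is differentiable. If $\theta$ is the gradient at $c$, then $\theta\ge0$, and $\theta$ is the only vector with
$$\theta\cdot c=\|c\|,\qquad \theta\cdot v\le\|v\|\quad\text{for all }v. \tag{1}$$
Points of differentiability are dense [18, Theorem 25.5]. Approximating $u$ by such points gives
$$\|u\|=\sup_{\theta\in\Theta}\theta\cdot u\qquad\text{for all }u\ge0. \tag{2}$$
So $\Theta$ is finite exactly when the norm is *polyhedral* on the nonnegative orthant, that is, a maximum of finitely many linear functions there. Define
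$$\Gamma_k=\sum_{\theta\in\Theta}4^{\,k\,|\operatorname{supp}\theta|}. \tag{3}$$
For one quantity, $\Gamma_k=4^k$. For the $\ell_\infty$ norm it is $m4^k$, and for the $\ell_1$ norm it is $4^{mk}$. For $\ell_p$ with $1<p<\infty$ and $m\ge2$ it is infinite.

### 2.3 Designs and policies

A *design* is a set $S\subseteq\mathcal A$. It partitions $\Omega$ into *cells* of worlds that give the same answers to all questions in $S$. Its residual width $W(S)$ is the supremum of $\Phi$ over its cells.

A *schedule* is a sequence $\mathbf B=(B_1,\dots,B_r)$ of positive integers. A *policy* with schedule $\mathbf B$ asks at most $B_i$ questions in round $i$, chosen as an arbitrary function of the earlier answers. Its cells are the sets of worlds that generate the same complete history, and its value $V(\pi)$ is the supremum of $\Phi$ over its cells. The policies of [1] with budget $B$ have $B$ rounds of one question each, and we call them *sequential*. Put
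$$P(\mathbf B)=\prod_{i=1}^r(B_i+1),$$
so that $P=2^B$ for sequential policies.

Let $Q_k(\mathbf B)$ be the least $s$ with the following property: in every instance with $k$ integer variables, for every policy $\pi$ with schedule $\mathbf B$, some design has $|S|\le s$ and $W(S)\le V(\pi)$. We write $Q_k(B)$ in the sequential case. These numbers depend on the norm, which will be clear from the context.

A design or policy *separates* a tuple of worlds if the worlds do not all lie in one of its cells. For designs we extend this to tuples of points of $K$: the tuple is separated if some $h_a$ with $a\in S$ is not constant on it. Because answers are affine, the tuples of a convex set that a design does not separate again form a convex set.

## 3 From policies to designs

We use two classical theorems about a finite family of convex subsets of $\mathbb R^d$.

- **Helly [13].** If the sets have no common point, then some $d+1$ or fewer of them have no common point.
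- **Doignon [14]**, also Bell [15] and Scarf [16]. If the sets have no common point in $\mathbb Z^d$, then some $2^d$ or fewer of them have no common point in $\mathbb Z^d$.

All families below are indexed by designs, so they are finite.

### 3.1 Convex sets of tuples

**Lemma 1 (Removing adaptivity).** *Let $C\subseteq\Omega^t$ be convex. If a policy with schedule $\mathbf B$ separates every tuple in $C$, then so does a design with at most $P(\mathbf B)-1$ questions.*

*Proof.* We use induction on the number $r$ of rounds. If $r=0$, the policy separates nothing, so $C$ is empty and the empty design works.

Let $r\ge1$. Let $A$ be the set of questions in the first round, and put $d=|A|\le B_1$ and $P'=P(B_2,\dots,B_r)$. Let $C'$ be the convex set of tuples in $C$ that $A$ does not separate. If $C'$ is empty, take the design $A$. Otherwise let $H:C'\to\mathbb R^d$ be the affine map that sends a tuple to its common answers to $A$.

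Fix $z\in H(C')$. The set $H^{-1}(z)$ is convex, and the continuation of the policy after the answers $z$ separates all of its tuples. By induction, so does a design $S_z$ with at most $P'-1$ questions.

For any design $S$, define the convex set
$$I_S=\{H(\boldsymbol\omega):\boldsymbol\omega\in C'\text{ is not separated by }S\}\subseteq H(C').$$
We have $z\notin I_{S_z}$ for every $z\in H(C')$, so the sets $I_{S_z}$ have no common point. By Helly's theorem there are $z_0,\dots,z_d$, not necessarily distinct, such that $I_{S_{z_0}}\cap\dots\cap I_{S_{z_d}}$ is empty.

Let $S=A\cup S_{z_0}\cup\dots\cup S_{z_d}$. A tuple in $C$ that $S$ does not separate would lie in $C'$, and its image under $H$ would lie in this empty intersection. So $S$ separates every tuple in $C$. Its size is at most $d+(d+1)(P'-1)\le P(\mathbf B)-1$. □

Helly's theorem is applied to the answers of one round. That is why the dimension of the worlds does not appear.

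### 3.2 Integer variables

**Lemma 2 (Gluing slices).** *Let $C\subseteq K^t$ be convex. If a policy with schedule $\mathbf B$ separates every tuple in $C\cap\Omega^t$, then so does a design with at most $2^{tk}(P(\mathbf B)-1)$ questions.*

*Proof.* Let $Z:C\to\mathbb R^{tk}$ list the first $k$ coordinates of each of the $t$ points. For $\zeta\in\mathbb Z^{tk}$, the slice $Z^{-1}(\zeta)$ is a convex, possibly empty, subset of $\Omega^t$. Lemma 1 gives a design $S_\zeta$ with at most $P(\mathbf B)-1$ questions that separates all of its tuples.

For any design $S$, define the convex set
$$J_S=\{Z(\boldsymbol\omega):\boldsymbol\omega\in C\text{ is not separated by }S\}\subseteq\mathbb R^{tk}.$$
Since $\zeta\notin J_{S_\zeta}$ for every $\zeta\in\mathbb Z^{tk}$, the sets $J_{S_\zeta}$ have no common integer point. By Doignon's theorem, some $2^{tk}$ or fewer of them have none.

Let $S$ be the union of the corresponding designs. If $S$ did not separate some $\boldsymbol\omega\in C\cap\Omega^t$, then $Z(\boldsymbol\omega)$ would be an integer point in all of the selected sets. □

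The policy is never run on a fractional world. Fractional points serve only to make the sets $J_S$ convex.

### 3.3 The upper bound

**Theorem 3 (Designs match policies).** *Suppose the norm is polyhedral on the nonnegative orthant. For every policy $\pi$ with schedule $\mathbf B$ there is a design $S$ with*
$$W(S)\le V(\pi)\qquad\text{and}\qquad|S|\le\Gamma_k\,\bigl(P(\mathbf B)-1\bigr).$$
*In particular, for one quantity and a sequential policy with $B$ questions, $|S|\le4^k(2^B-1)$.*

*Proof.* We may assume that $V(\pi)$ is finite. For $\theta\in\Theta$, let $C_\theta$ be the set of tuples $(\omega_i^+,\omega_i^-)_{i\in\operatorname{supp}\theta}$ of points of $K$ with
$$\sum_{i\in\operatorname{supp}\theta}\theta_i\bigl(f_i(\omega_i^+)-f_i(\omega_i^-)\bigr)>V(\pi). \tag{4}$$
This set is convex. By (2), a nonempty set $X\subseteq\Omega$ has $\Phi(X)>V(\pi)$ exactly when it contains all the worlds of some tuple in some $C_\theta$. This also holds when a width is infinite, because every index $i$ lies in the support of some $\theta$.

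Hence $\pi$ separates every tuple of worlds in every $C_\theta$. Apply Lemma 2 to each $C_\theta$ with $t=2|\operatorname{supp}\theta|$, and let $S$ be the union of the designs. Then $|S|\le\Gamma_k(P(\mathbf B)-1)$. No cell of $S$ contains a tuple satisfying (4), so $W(S)\le V(\pi)$. □

Write $W^*(s)$ for the best residual width with at most $s$ questions, and $V^*(B)$ for the best value of a sequential policy with $B$ questions. For one quantity, the theorem places the adaptive optimum between two static ones:
$$W^*\bigl(4^k(2^B-1)\bigr)\le V^*(B)\le W^*(B).$$

**Other costs.** The construction uses only questions that $\pi$ asks, and the last round causes no branching. So $S$ lies in the union of $\Gamma_kP(B_1,\dots,B_{r-1})$ sets of questions, each asked by $\pi$ along one complete history. Under arbitrary nonnegative costs, $S$ costs at most that multiple of the budget of $\pi$.

**Infinite menus.** Suppose that $K$ is compact and that the questions and quantities are continuous. Then the menu may be infinite, and $\mathbb R^n$ may be replaced by any Hausdorff topological vector space. The conclusion becomes $W(S)\le V(\pi)+\varepsilon$ for any chosen $\varepsilon>0$. To see this, replace the right side of (4) by "$\ge V(\pi)+\varepsilon$". The sets $I_S$ are then compact, so Helly's theorem applies to infinite families, and only finitely many slices are nonempty.

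**Decisions after the data.** In robust optimization with information discovery [12], an action from a finite set $Y$ is taken after the answers. A cell $X$ then has value $\min_{y\in Y}\sup_{\omega\in X}g(y,\omega)$. If each $g(y,\cdot)$ is concave, the tuples $(\omega_y)_{y\in Y}$ with $g(y,\omega_y)>V(\pi)$ for all $y$ form a convex set. Lemma 2 gives the same theorem with $2^{k|Y|}$ in place of $\Gamma_k$. For a convex uncertainty set, $2^B-1$ observations suffice however many actions there are.

## 4 Instances that need every question

This section shows that Theorem 3 is sharp. All of its instances are polytopes with binary variables.

### 4.1 Witnesses

Put $N=2^k$. An instance is built on a finite set $\Lambda$ of *witnesses*. Each witness $\lambda$ has at least two *roles*, and one *vertex* $(\lambda,\rho)$ for each role $\rho$. Each vertex carries a *label* in $\{0,\dots,N-1\}$.

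Let $K$ consist of the pairs $(\zeta,p)$, where $p$ is a probability vector on the vertices and $\zeta\in\mathbb R^k$ is the $p$-average of the binary expansions of the labels. An average of $0/1$ vectors with positive weights is integral only if the vectors are equal. So the worlds are exactly the probability vectors whose support carries a single label. Each vertex is a world, and $\Omega$ is compact. A world is *pure* of role $\rho$ if all of its mass is on vertices of that role. For $T\subseteq\Lambda$, we write $p(T)$ for the mass on the vertices of witnesses in $T$.

We specify a question or quantity by its values on the vertices, and extend it to worlds by averaging. Brackets $[\,\cdot\,]$ denote indicators. Our menus contain two kinds of question:

- *blind* questions, whose value on $(\lambda,\rho)$ does not depend on $\rho$;
- one *private* question for each witness, which separates the vertices of that witness and of no other.

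We will choose the quantities so that $\Phi\ge1$ on any set that contains all the vertices of a witness. Every design with fewer than $|\Lambda|$ questions then has $W\ge1$. To prove $Q_k(\mathbf B)\ge|\Lambda|$, it remains to find a policy with $V<1$. The next lemma allows us to check this one cell at a time.

**Lemma 4 (The worst case is attained).** *Let $\Omega$ be compact. If a policy with schedule $\mathbf B$ has $\Phi<1$ on each of its cells, then some policy with that schedule has $V<1$.*

*Proof.* Let $X(S,\omega)$ be the cell of the design $S$ that contains $\omega$. Define
$$U_{r+1}(S,\omega)=\Phi(X(S,\omega)),\qquad U_i(S,\omega)=\min_{|A|\le B_i}\ \max_{\omega'\in X(S,\omega)}U_{i+1}(S\cup A,\omega').$$
The correspondence $\omega\mapsto X(S,\omega)$ has a compact graph. So each width over $X(S,\omega)$ is upper semicontinuous in $\omega$. The same follows for $U_{r+1}$, because the norm is continuous and monotone, and then for each $U_i$ by backward induction. In particular the maxima are attained.

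The function $U_1(\emptyset,\cdot)$ is a constant $v$. The policy that always picks a minimizing $A$ has value at most $v$. Against any policy, picking a maximizing $\omega'$ in each round leads to a cell with $\Phi\ge v$. The hypothesis therefore gives $v<1$. □

**Lemma 5 (Search trees).** *Fix two roles $+$ and $-$, a schedule $\mathbf B$, and a sign $\sigma\in\{+,-\}$. Let $T$ be a set of $P(\mathbf B)-1$ witnesses that have both roles. There are private questions for the witnesses in $T$, and a policy with schedule $\mathbf B$, that separates every pair $(p^+,p^-)$ of pure worlds of roles $+$ and $-$ with $p^\sigma(T)>0$. This holds whatever the labels and the rest of the instance are.*

*Proof.* With no rounds, $T$ is empty and there is no such pair. Otherwise put $d=B_1$. Split $T$ into witnesses $\lambda_1,\dots,\lambda_d$ and sets $T_0,T_1,\dots,T_d$, each of size $P(B_2,\dots,B_r)-1$. Apply the lemma for the remaining rounds to $T_0$ with sign $\sigma$, and to $T_1,\dots,T_d$ with sign $-\sigma$.

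The private question of $\lambda_l$ equals $1$ on the vertex $(\lambda_l,\sigma)$ and on all vertices of witnesses in $T_l$. It equals $0$ elsewhere. The policy first asks these $d$ questions. It continues in $T_l$ for the first $l$ with a positive answer, and in $T_0$ if all answers are zero.

Suppose that $p^+$ and $p^-$ agree in the first round. If answer $l$ is positive, then $p^{-\sigma}(T_l)>0$, because $p^{-\sigma}$ has no mass on $(\lambda_l,\sigma)$. If all answers are zero, then $p^\sigma$ has no mass on any $\lambda_l$ or $T_l$ with $l\ge1$, so $p^\sigma(T_0)>0$. In both cases the continuation separates the pair. □

We call $T$, with these questions and this policy, a *tree* of sign $\sigma$.

### 4.2 One quantity

**Theorem 6 (The price of asking at once).** *For one quantity and every $k\ge0$:*

*(a) $Q_0(\mathbf B)=P(\mathbf B)-1$ for every schedule. In particular $Q_0(B)=2^B-1$.*

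*(b) $4^k(2^B-8)\le Q_k(B)\le4^k(2^B-1)$.*

*(c) If $r\ge2$, $B_1\ge3$ and $P'=P(B_2,\dots,B_r)$, then*
$$4^k(B_1-2)(P'-1)\le Q_k(\mathbf B)\le4^k\bigl((B_1+1)P'-1\bigr).$$

*Proof.* The upper bounds are Theorem 3. For the lower bounds, every witness has the two roles $+$ and $-$, and $f=\pm\frac12$ on vertices of role $\pm$. A cell is compact, so it has width $1$ exactly when it contains a pure world of each role. By Lemma 4 it suffices to give a policy that separates every pair $(p^+,p^-)$ of pure worlds of roles $+$ and $-$.

We write $\alpha(\lambda)$ for the label of $(\lambda,+)$ and $\beta(\lambda)$ for the label of $(\lambda,-)$. Since a world carries a single label,
$$\alpha(\lambda)\text{ is constant on the support of }p^+,\qquad\beta(\lambda)\text{ is constant on the support of }p^-. \tag{5}$$

*(a)* Let $\Lambda$ be a single tree. Then $p^+(\Lambda)=p^-(\Lambda)=1$, and Lemma 5 applies.

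*(b)* We may assume $B\ge4$. For each pair of labels $(\alpha,\beta)$ and each string $b=b_1b_2b_3\in\{0,1\}^3$, take a tree $T(\alpha,\beta,b)$ with $B-3$ rounds of one question. Its sign is $+$ if $b_3=0$ and $-$ if $b_3=1$. Its witnesses have $\alpha(\lambda)=\alpha$, $\beta(\lambda)=\beta$ and $b(\lambda)=b$. Thus
$$|\Lambda|=8N^2(2^{B-3}-1)=4^k(2^B-8).$$

Put $L=32N$. The policy starts with three blind questions, and the menu contains every version of them that it can reach.

1. Ask $2\alpha(\lambda)+[b_1(\lambda)=1]$, and call the answer $z_1$. Put $\alpha=\lfloor z_1/2\rfloor$ and $b_1=[z_1-2\alpha\ge\frac12]$.
2. Ask $2\beta(\lambda)+[b(\lambda)\text{ begins with }b_11]$, and call the answer $z_2$. Put $\beta=\lfloor z_2/2\rfloor$ and $b_2=[z_2-2\beta\ge\frac14]$.
3. Ask $L\bigl([\alpha(\lambda)=\alpha]-[\beta(\lambda)=\beta]\bigr)+[b(\lambda)=b_1b_21]$, and call the answer $z_3$. Put $b_3=[z_3\ge\frac18]$.

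It then runs the policy of the tree $T=T(\alpha,\beta,b)$.

Suppose that $p^+$ and $p^-$ give the same three answers. For a string $w$, let $p\langle w\rangle$ be the mass of the witnesses whose string begins with $w$. By (5), the first answer shows that $\alpha(\lambda)=\alpha$ on the support of $p^+$ and that $p^+\langle b_1\rangle\ge\frac12$. The second shows that $\beta(\lambda)=\beta$ on the support of $p^-$.

Let $\delta^+$ be the mass that $p^+$ puts on witnesses with $\beta(\lambda)\ne\beta$. Let $\delta^-$ be the mass that $p^-$ puts on witnesses with $\alpha(\lambda)\ne\alpha$. Evaluating the third question in both worlds gives
$$z_3=L\delta^++p^+\langle b_1b_21\rangle=-L\delta^-+p^-\langle b_1b_21\rangle. \tag{6}$$
Hence $\delta^++\delta^-\le1/L$. Evaluating the second question in $p^+$ now gives
$$\bigl|p^+\langle b_11\rangle-(z_2-2\beta)\bigr|\le2N\delta^+\le\tfrac1{16}.$$
If $b_2=1$, this yields $p^+\langle b_11\rangle\ge\frac3{16}$. If $b_2=0$, it yields $p^+\langle b_11\rangle<\frac5{16}$, and so $p^+\langle b_10\rangle>\frac3{16}$. In both cases $p^+\langle b_1b_2\rangle\ge\frac3{16}$.

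If $b_3=1$, then (6) gives $p^-\langle b_1b_21\rangle\ge z_3\ge\frac18$, so
$$p^-(T)\ge\tfrac18-\delta^->0.$$
If $b_3=0$, then (6) gives $p^+\langle b_1b_21\rangle\le z_3<\frac18$. Therefore $p^+\langle b_1b_20\rangle>\frac1{16}$, and
$$p^+(T)>\tfrac1{16}-\delta^+>0.$$
In each case the world whose role is the sign of $T$ has positive mass on $T$. Lemma 5 separates the pair.

*(c)* Put $d=B_1-3$. For each pair of labels $(\alpha,\beta)$ and each $l\in\{0,\dots,d\}$, take a tree $T(\alpha,\beta,l)$ of sign $+$ with schedule $(B_2,\dots,B_r)$. Its witnesses have labels $\alpha,\beta$ and index $l(\lambda)=l$. There are $4^k(B_1-2)(P'-1)$ witnesses.

In the first round the policy asks the blind questions
$$\alpha(\lambda),\qquad\beta(\lambda),\qquad\beta(\lambda)^2-\alpha(\lambda)^2,\qquad[l(\lambda)=l]\quad(l=1,\dots,d).$$
Let $z_1,z_2,z_3$ be the first three answers. The other answers reveal the mass of every index, including $0$, and the policy picks an index $l$ of positive mass. It runs the tree $T(z_1,z_2,l)$ if $z_1$ and $z_2$ are integers, and stops otherwise.

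Suppose that $p^+$ and $p^-$ agree in the first round. By (5), $z_1$ and $z_2$ are integers, and
$$z_3=z_2^2-z_1^2+\operatorname{Var}_{p^+}\beta(\lambda)=z_2^2-z_1^2-\operatorname{Var}_{p^-}\alpha(\lambda).$$
Both variances must vanish. So $p^+$ lives on witnesses with labels $(z_1,z_2)$, and $p^+(T(z_1,z_2,l))>0$. Lemma 5 separates the pair. □

Part (c) covers a pilot study of $B_1$ questions followed by a main study of $B_2$ questions. As both grow, matching them in a single study takes $(1+o(1))\,4^kB_1B_2$ questions in the worst case.

The theorem asks the design to match the policy exactly. When integer variables are present, accepting a larger width saves at most a constant factor in the worst case.

**Corollary 7 (No approximation).** *For one quantity, $k\ge1$ and $B\ge1$, there is an instance with $k$ binary variables in which $V^*(B)=0$, while every design with fewer than*
$$s_0=\max\{2^B-1,\ 4^{k-1}(2^B-8)\}$$
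*questions has $W=1$. For every random design with at most $s$ questions, some world lies in a cell of width $1$ with probability at least $1-s/s_0$.*

*Proof.* Take the sequential instance of Theorem 6(a), or that of Theorem 6(b) with $k-1$ binary variables, whichever has more witnesses. Add a binary variable equal to the mass on vertices of role $+$, and pad with unused variables if needed. Every world is now pure. The policy separates the two roles, so it leaves width $0$.

A design that omits a private question leaves the two vertices of that witness in one cell. For a random design, one of the $s_0$ private questions is asked with probability at most $s/s_0$. Take either vertex of its witness as the world. □

### 4.3 Several quantities

**Theorem 8 (Every monotone norm).** *For $m$ quantities, any monotone norm, $k\ge0$ and $B>5m$,*
$$\Gamma_k\,(2^{B-5m}-1)\le Q_k(B)\le\Gamma_k\,(2^B-1).$$
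*In particular, for such $B$, the number $Q_k(B)$ is finite exactly when the norm is polyhedral on the nonnegative orthant.*

*Proof.* The upper bound is Theorem 3, and it is trivial when $\Gamma_k=\infty$. For the lower bound, fix a nonempty finite set $\Theta_0\subseteq\Theta$. For each $\theta\in\Theta_0$, choose a point $c^\theta>0$ of norm $1$ at which the gradient is $\theta$.

Let $R_\theta=\operatorname{supp}\theta\times\{+,-\}$. For each $\theta\in\Theta_0$ and each assignment of labels $\alpha\in\{0,\dots,N-1\}^{R_\theta}$, take a tree $T(\theta,\alpha)$ with $B-5m$ rounds of one question. Its witnesses have the roles $R_\theta$, and the vertex of role $\rho$ has label $\alpha_\rho$. For the two roles in Lemma 5, use $(i_\theta,+)$ and $(i_\theta,-)$ for some fixed $i_\theta\in\operatorname{supp}\theta$. We write $\theta(\lambda)$ and $\alpha(\lambda)$ for the data of a witness. In total,
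$$|\Lambda|=(2^{B-5m}-1)\sum_{\theta\in\Theta_0}4^{k|\operatorname{supp}\theta|}.$$

Let $f_i=\pm c_i^{\theta(\lambda)}/2$ on vertices of role $(i,\pm)$, and $f_i=0$ on all other vertices. A set that contains all the vertices of a witness has $\Phi\ge\theta\cdot c^\theta=1$, as required.

The policy first asks the $m$ blind questions $c_i^{\theta(\lambda)}$. Let $c$ be the vector of answers. Every remaining world has $|f_i|\le c_i/2$, so the widths satisfy $u\le c$. Also $\|c\|\le1$, since $c$ is an average of the points $c^\theta$. If $\|c\|<1$, the policy stops with $\Phi<1$.

Suppose $\|c\|=1$. Choose $\psi$ with $\psi\cdot c=1$ and $\psi\cdot v\le\|v\|$ for all $v$. If a remaining world has mass on a witness $\lambda$, then $\psi\cdot c^{\theta(\lambda)}=1$, and uniqueness in (1) gives $\theta(\lambda)=\psi$. So all remaining worlds live on the witnesses of a single $\theta$, which the policy knows, and $c=c^\theta$.

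The policy next asks two blind questions for each $\rho\in R_\theta$. Both are defined to be $0$ on witnesses without that role. It asks $\alpha_\rho(\lambda)$, with answer $z_\rho$, and stops if $z_\rho$ is not an integer. It then asks $[\alpha_\rho(\lambda)=z_\rho]$. Finally it runs the tree $T(\theta,z)$. It uses at most $m+4m+(B-5m)=B$ questions.

Suppose that a cell reached in this way has widths $u$ with $\|u\|\ge1$. Since $u\le c^\theta$, monotonicity shows that the norm equals $1$ on the segment from $c^\theta$ to $u$. Differentiating at $c^\theta$ gives $\theta\cdot(u-c^\theta)=0$. Hence $u_i=c_i^\theta$ for every $i\in\operatorname{supp}\theta$. The cell is compact, so it contains a pure world $p^\rho$ of every role $\rho\in R_\theta$.

The world $p^\rho$ carries a single label. So $z_\rho$ is that label, the policy does not stop early, and the second question for $\rho$ has answer $1$. This holds for every $\rho$, so every world in the cell has all of its mass on $T(\theta,z)$. But then Lemma 5 separates $p^{(i_\theta,+)}$ from $p^{(i_\theta,-)}$, which is a contradiction.

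Thus $\Phi<1$ on every cell, and Lemma 4 gives $Q_k(B)\ge|\Lambda|$. Take the supremum over $\Theta_0$. □

The choice of norm therefore matters. On a convex set, $2^B-1$ static questions match $B$ adaptive ones for the sum of any number of widths. For the Euclidean norm of two widths and $B>10$, no number that depends only on $B$ does so.

## 5 Trading width for questions

The adaptivity gap of [1] compares widths at equal budgets. By Corollary 7 it can be infinite when $k\ge1$ and $B\ge2$. This section treats the remaining case, $k=0$.

For $s\ge B\ge1$, let $G(B,s)$ be the supremum of $W^*(s)/V^*(B)$ over instances with one quantity and a compact convex admissible set. We read $0/0$ as $1$.

**Theorem 9 (The gap on convex sets).** *We have $G(B,B)=2^{B-1}$. More generally, with $q=s-B+1$,*
$$\frac{2^{B-1}}{q}\le G(B,s)\le\max\Bigl\{1,\frac{2^{B+1}}{q}\Bigr\}.$$

*Proof.* *Upper bound.* We adapt the classical device of following a policy along central answers [2, 3]. Let $\pi$ be a sequential policy with first question $a$. Let $z$ be the midpoint of the interval $h_a(K)$, and put $K'=\{\omega\in K:h_a(\omega)=z\}$. Write $W'$ for residual width over $K'$. We claim that for every design $S$,
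$$W(S\cup\{a\})\le2W'(S). \tag{7}$$
Let $\omega^+$ and $\omega^-$ agree on $S\cup\{a\}$. Choose $\omega^\circ\in K$ with $h_a(\omega^\circ)=2z-h_a(\omega^+)$. The two worlds $(\omega^\pm+\omega^\circ)/2$ lie in $K'$ and agree on $S$. Their values of $f$ differ by half as much as those of $\omega^\pm$, which proves (7).

The continuation of $\pi$ is a policy on $K'$ with $B-1$ questions and value at most $V(\pi)$. For $1\le i\le B$, apply (7) $B-i$ times, or until the policy stops. Then apply Theorem 3 to what remains of the policy. This gives a design with at most $B-i+2^i-1$ questions and width at most $2^{B-i}V(\pi)$.

The design fits the budget $s$ when $2^i-i\le q$. The choice $i=1$ always fits, so $G(B,s)\le2^{B-1}$. Now take the largest $i\le B$ that fits. Either $i=B$ and the factor is $1$, or $2^{i+1}>q$ and the factor is less than $2^{B+1}/q$.

*Lower bound.* Consider the binary tree whose *leaves* are the strings of length $B-1$ and whose *nodes* are the shorter strings. A world consists of a probability vector $x$ on the leaves, errors $\eta_\ell$ with $|\eta_\ell|\le x_\ell$, and a number $\varphi\in[-1,1]$. The quantity is $f=\varphi$. Write $x(\nu)$ for the mass of the leaves that begin with $\nu$.

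Fix $L>2^{B-1}$. The menu has one question for each node $\nu$ and one for each leaf $\ell$:
$$h_\nu=x(\nu0),\qquad h_\ell=\varphi+\eta_\ell+L\sum_{\nu\text{ a proper prefix of }\ell}h_\nu.$$

A policy can walk down from the root, asking each node and moving to a child of smaller or equal mass. After $B-1$ questions it reaches a leaf with $x_\ell\le2^{1-B}$. It knows every $h_\nu$ on the path, so asking $h_\ell$ reveals $\varphi+\eta_\ell$. Hence $V^*(B)\le2^{2-B}$.

Now let $|S|\le s$. Call a leaf in $S$ *exposed* if all of its $B-1$ proper prefixes are in $S$. There are at most $q$ exposed leaves. Call a node outside $S$ a *frontier* node if all of its proper prefixes are in $S$. No frontier node is a prefix of another. An exposed leaf has no frontier prefix, and every other leaf in $S$ has exactly one.

Put $\delta=(1-2^{B-1}/L)/q$. Choose a probability vector $x^\circ$ with mass at least $1/L$ on every leaf and at least $\delta$ on every exposed leaf. Define two worlds, one for each sign, as follows.

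- Set $\varphi=\pm\delta$.
- Set $\eta_\ell=\mp\delta$ on exposed leaves, and $\eta_\ell=0$ elsewhere.
- Starting from $x^\circ$, for each frontier node $\nu$, move mass $\pm\delta/L$ from the leaf $\nu01\cdots1$ to the leaf $\nu11\cdots1$.

The moves involve disjoint pairs of leaves, none of them exposed, so both worlds are admissible. The move at $\nu$ changes $h_\nu$ by $\mp\delta/L$ and changes no other node question. So the two worlds agree on all nodes in $S$. At an exposed leaf, $\eta_\ell$ cancels $\varphi$. At every other leaf in $S$, the change in its frontier prefix cancels $\varphi$. Thus the worlds agree on $S$, and $W(S)\ge2\delta$.

It follows that $G(B,s)\ge2\delta/2^{2-B}$. Letting $L\to\infty$ gives $G(B,s)\ge2^{B-1}/q$. □

At the static budget $s=2B-1$, the gap has order $2^B/B$. With an unrestricted menu, the error ratio at that budget is at most $27B$ for any linear operator [8]. The exponential gap is therefore an effect of restricting the menu.

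## 6 Limitations

Theorem 3 says that a design exists. It does not find one in polynomial time. The bound is informative when $k$ and $B$ are small, or when the policy has few rounds. In a model with many integer variables, such as the epidemic of [1], it exceeds the size of the menu. Theorem 6 shows that no essentially better bound holds in terms of $k$ and $B$ alone, so progress on such models must use their structure.

Questions and quantities must be affine. A yes/no question or an event has to be represented by an integer variable, which counts toward $k$. The lower bounds use exact answers, and we have not determined how far they fall under a fixed level of noise. We treat only the vacuous credal set.

For one quantity and $k\ge1$, the bounds on $Q_k(B)$ still differ by $7\cdot4^k$. For general polyhedral norms they differ by a factor of about $2^{5m}$, and we do not know the leading constant.
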